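# RECAPP in One Inequality: A Simpler Analysis of the Relaxed Error Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RECAPP theorem of Carmon, Jambulapati, Jin and Sidford shows that the accelerated proximal point method can keep its $O(\lambda R^2/T^2)$ rate using a subproblem solver of only constant relative accuracy. Its proof analyzes a hypothetical exact iteration and then bounds the deviation of the real iteration from it. We give a direct proof that needs neither stage. It rests on one short inequality about a single subproblem, after which the analysis is the same as for exact proximal points. One application of Minkowski's inequality handles the multilevel Monte Carlo estimator. The algorithm, the error criteria and the constant in the rate are unchanged.

## 1 Introduction

Many algorithms minimize a convex function $F:\mathcal X\to\mathbb R$ by repeatedly approximating the proximal point

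$$\operatorname{prox}(s)=\arg\min_{y\in\mathcal X}\Big\{F(y)+\frac\lambda2\|y-s\|^2\Big\}.$$

On a domain of diameter $R$, Güler's accelerated method [10] turns $T$ exact proximal points into a solution with error $O(\lambda R^2/T^2)$. APPA [9] and Catalyst [12, 13] accept inexact proximal points, but the accuracy they demand costs a logarithmic factor in the total work.

Carmon, Jambulapati, Jin and Sidford [5] removed this factor with their Relaxed Error Criterion for Accelerated Proximal Point (RECAPP). Their method uses two approximations of each proximal point: one has small function-value error, and the other is unbiased with small variance. Both errors may be a constant fraction of a squared step length plus a Bregman divergence. The main theorem [5, Theorem 1] states that $O(\sqrt{\lambda R^2/\epsilon})$ such approximations give expected error $\epsilon$, and that a solver of the first kind suffices to produce both.

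We prove that theorem in full by a shorter argument. We use only first-order optimality and elementary facts about Euclidean norms and expectations. Table 1 lists what changes.

| Task | Proof in [5] | This paper |
|---|---|---|
| Progress of an iteration | A lemma on a hypothetical exact iteration, with its own momentum iterate and potential | The optimality inequality (2) at one test point |
| Approximation errors | A second lemma, comparing the real and hypothetical potentials | One triangle inequality, (8) |
| Weights $\alpha_t$ | Upper and lower bounds quoted from the literature | One upper bound, proved in a line |
| Debiasing | Separate arguments for the mean and the variance | One convergent series for both |

**Table 1.** The ingredients of the two proofs.

**Technical overview.** A standard analysis of exact acceleration tests the optimality of the proximal point at $z=(1-\alpha)x+\alpha x^\star$, where $x$ is the current iterate and $x^\star$ is a minimizer. It then bounds $F(z)$ by the chord $(1-\alpha)F(x)+\alpha F(x^\star)$. For the RECAPP approximations, the inequality with $F(z)$ can fail. We show that the inequality with the chord still holds, with no error term, whenever $\alpha\le 2/3$.

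The reason is that optimality gives a bound in terms of the *tangent* of $F$ at the proximal point. At $z$, the chord exceeds this tangent by at least $1-\alpha$ times the Bregman divergence in the error criterion. This gap and the squared length of the step actually taken cover both errors. Inexactness therefore disappears before momentum or a potential function is introduced.

**Paper organization.** Section 2 discusses related work and Section 3 fixes notation. Section 4 states the method and proves the theorem, and Section 5 discusses scope. Appendix A contains the debiasing proof.

## 2 Additional Related Work

The algorithms, the error criteria and the idea of paying for errors with a Bregman divergence are due to [5]. We know of no other proof of their theorem.

**Analyses of acceleration.** Inequality (2) is a form of the classical three-point inequality [7]. Testing at a convex combination of the iterate and a minimizer is also standard; see Chambolle and Dossal [6], and the related similar-triangle and contraction arguments of [1, 8, 18]. The closest analysis to ours is that of Lan and Li [11]. They assume that the subproblem solver returns two points satisfying a three-point inequality in expectation, and they use the same test point. Step 2 of our proof is this known argument. Our contribution is Step 1, which makes it applicable under the RECAPP criteria.

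**Relative error criteria.** Measuring the subproblem error against the step actually taken goes back to Rockafellar [17], and appears in accelerated methods in [3, 13, 15]. Our bound (8) puts the RECAPP tolerance in this form, up to its Bregman term.

**Multilevel Monte Carlo (MLMC).** Debiasing by a randomized telescoping sum is due to McLeish [14] and Rhee and Glynn [16]; see also Blanchet and Glynn [4]. Asi et al. [2] applied it to proximal points and used two approximations per accelerated iteration. We analyze the version in [5].

## 3 Preliminaries

**General notation.** The set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, with diameter at most $R$. The function $F:\mathcal X\to\mathbb R$ is convex, $x^\star$ is a minimizer, and $\lambda>0$ is fixed. As in [5], minimizers and proximal points are taken to exist; lower semicontinuity of $F$ ensures this.

**Distances and norms.** We absorb $\lambda$ into the Euclidean norm and write

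$$|w|^2:=\frac\lambda2\|w\|^2,\qquad F_s(y):=F(y)+|y-s|^2 .$$

The projection $\mathsf{Proj}_{\mathcal X}$ does not increase the distance to any point of $\mathcal X$.

**Convexity and optimality.** Given a center $s\in\mathcal X$, we write

$$p:=\operatorname{prox}(s),\qquad \ell(y):=F(p)+\langle\nabla F(p),y-p\rangle,\qquad V(y):=F(y)-\ell(y)\ge0 .$$

Thus $\ell$ is the tangent of $F$ at $p$, and $V$ is the Bregman divergence, denoted $V^F_p$ in [5]. First-order optimality of $p$ says that

$$\langle\nabla F(p)+\lambda(p-s),\,y-p\rangle\ge0\qquad\text{for all }y\in\mathcal X. \tag{1}$$

For nondifferentiable $F$, the symbol $\nabla F(p)$ denotes any fixed subgradient satisfying (1), such as $\lambda(s-p)$. The proofs in [5] use the same property of $\nabla F(p)$.

Since $|y-s|^2=|p-s|^2+|y-p|^2+\lambda\langle p-s,y-p\rangle$, condition (1) is equivalent to

$$F_s(p)+|y-p|^2\;\le\;\ell(y)+|y-s|^2\;=\;F_s(y)-V(y)\qquad\text{for all }y\in\mathcal X. \tag{2}$$

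## 4 Framework

We restate the method of [5] in Section 4.1, prove its complexity bound in Section 4.2, and compare the proof with earlier ones in Section 4.3.

### 4.1 Methods and Key Definitions

The following are Definitions 1–3 of [5] in our notation. Each guarantee holds conditionally on everything that precedes the call.

**Definition 1 (ApproxProx).** For $s,x_{\rm init},x_{\rm prev}\in\mathcal X$, the call $\mathsf{ApproxProx}(s;x_{\rm init},x_{\rm prev})$ returns a random $y\in\mathcal X$ with

$$\mathbb E F_s(y)-F_s(p)\le\frac{|x_{\rm init}-p|^2+V(x_{\rm prev})}{8}. \tag{3}$$

**Definition 2 (UnbiasedProx).** For $s,x_{\rm prev}\in\mathcal X$, the call $\mathsf{UnbiasedProx}(s;x_{\rm prev})$ returns a random $\tilde y\in\mathbb R^d$ with

$$\mathbb E\tilde y=p,\qquad \mathbb E|\tilde y-p|^2\le\frac{|s-p|^2+V(x_{\rm prev})}{8}. \tag{4}$$

The variance condition is that of [5] multiplied by $\lambda/2$. In this scaling, the two criteria have the same tolerance when $x_{\rm init}=s$.

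**Definition 3 (WarmStart).** The call $\mathsf{WarmStart}(R^2)$ returns a random $x_0\in\mathcal X$ with $\mathbb EF(x_0)-F(x^\star)\le\lambda R^2$.

> **Algorithm 1: RECAPP [5].** Set $\alpha_0=1$ and $x_0=v_0=\mathsf{WarmStart}(R^2)$. For $t=0,\dots,T-1$:
>
> 1. Let $\alpha_{t+1}\in(0,1]$ solve $\alpha_{t+1}^{-2}-\alpha_{t+1}^{-1}=\alpha_t^{-2}$.
> 2. $s_t=(1-\alpha_{t+1})x_t+\alpha_{t+1}v_t$.
> 3. $x_{t+1}=\mathsf{ApproxProx}(s_t;s_t,x_t)$.
> 4. $\tilde x_{t+1}=\mathsf{UnbiasedProx}(s_t;x_t)$.
> 5. $v_{t+1}=\mathsf{Proj}_{\mathcal X}\big(v_t-\alpha_{t+1}^{-1}(s_t-\tilde x_{t+1})\big)$.
>
> Return $x_T$.

> **Algorithm 2: UnbiasedProx via MLMC [5]**, with geometric parameter $1/2$ and integer offset $j_0$.
>
> 1. Independently draw $J\ge j_0$ with $\mathbb P(J=j)=\pi_j:=2^{-(j-j_0+1)}$.
> 2. $y_0=\mathsf{ApproxProx}(s;s,x_{\rm prev})$.
> 3. $y_{j+1}=\mathsf{ApproxProx}(s;y_j,y_j)$ for $j=0,\dots,J-1$.
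>
> Return $\tilde y=y_{j_0}+\pi_J^{-1}\big(y_J-y_{\max\{J-1,\,j_0\}}\big)$.

### 4.2 Complexity Bounds

The first statement concerns Algorithm 2 and is proved in Appendix A.

**Proposition 1 (MLMC).** *For $j_0\ge2$, Algorithm 2 satisfies Definition 2, and its expected number of $\mathsf{ApproxProx}$ calls is $j_0+2$.*

The second is the main theorem of [5], with its constants made explicit.

**Theorem 1 (RECAPP complexity bound).** *For every $T\ge0$, Algorithm 1 satisfies*

$$\mathbb EF(x_T)-F(x^\star)\le\frac{4\,\mathbb E\big[F(x_0)-F(x^\star)+|x_0-x^\star|^2\big]}{(T+2)^2}\le\frac{6\lambda R^2}{(T+2)^2}. \tag{5}$$

*Hence $T=\lfloor\sqrt{6\lambda R^2/\epsilon}\rfloor$ iterations give expected error at most $\epsilon$. They use one $\mathsf{WarmStart}$ call and $T$ calls to each of $\mathsf{ApproxProx}$ and $\mathsf{UnbiasedProx}$. When Algorithm 2 with $j_0=2$ serves as $\mathsf{UnbiasedProx}$, the expected total number of $\mathsf{ApproxProx}$ calls is $5T$.*

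**Proof.** There are two steps, and only the first uses the error criteria.

*Step 1: The chord inequality.* Fix $s,x\in\mathcal X$ and $\alpha\in[0,2/3]$. Let

$$y=\mathsf{ApproxProx}(s;s,x),\qquad \tilde y=\mathsf{UnbiasedProx}(s;x),\qquad z=(1-\alpha)x+\alpha x^\star .$$

We claim that

$$\boxed{\;\mathbb E\big[F(y)+|\tilde y-z|^2\big]\le(1-\alpha)F(x)+\alpha F(x^\star)+|s-z|^2.\;} \tag{6}$$

Let $\delta=(|s-p|^2+V(x))/8$ be the common tolerance. By (3) and (4),

$$\mathbb EF_s(y)\le F_s(p)+\delta,\qquad \mathbb E|\tilde y-z|^2=|p-z|^2+\mathbb E|\tilde y-p|^2\le|p-z|^2+\delta .$$

Adding these and applying (2) at $z$ gives

$$\mathbb E\big[F(y)+|y-s|^2+|\tilde y-z|^2\big]\le\ell(z)+|s-z|^2+2\delta . \tag{7}$$

Applying (2) at $y$ gives $\mathbb E|y-p|^2\le\delta$. The squared triangle inequality therefore yields $8\delta-V(x)=|s-p|^2\le2\,\mathbb E|y-s|^2+2\delta$, that is,

$$2\delta\le\tfrac23\,\mathbb E|y-s|^2+\tfrac13V(x)\le\mathbb E|y-s|^2+(1-\alpha)V(x). \tag{8}$$

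Substitute (8) into (7) and cancel the finite term $\mathbb E|y-s|^2$. This proves (6), because $\ell$ is affine and lies below $F$:

$$\ell(z)+(1-\alpha)V(x)=(1-\alpha)F(x)+\alpha\ell(x^\star)\le(1-\alpha)F(x)+\alpha F(x^\star).$$

*Step 2: Telescoping.* The recursion for the weights reads $(\alpha_{t+1}^{-1}-\frac12)^2=\alpha_t^{-2}+\frac14$. Hence $\alpha_{t+1}^{-1}\ge\alpha_t^{-1}+\frac12$, and so $\alpha_t\le2/(t+2)$.

In particular $\alpha:=\alpha_{t+1}\le2/3$, so (6) applies with $s=s_t$ and $x=x_t$, conditionally on the past. Lines 2 and 5 of Algorithm 1 give

$$|s_t-z|=\alpha|v_t-x^\star|,\qquad |\tilde x_{t+1}-z|=\alpha\Big|v_t-\frac{s_t-\tilde x_{t+1}}{\alpha}-x^\star\Big|\ge\alpha|v_{t+1}-x^\star| .$$

Insert these into (6), subtract $F(x^\star)$, divide by $\alpha^2$ and take total expectations. Since $(1-\alpha)/\alpha^2=\alpha_t^{-2}$, we obtain

$$\mathbb E\left[\frac{F(x_{t+1})-F(x^\star)}{\alpha_{t+1}^2}+|v_{t+1}-x^\star|^2\right]\le\mathbb E\left[\frac{F(x_t)-F(x^\star)}{\alpha_t^2}+|v_t-x^\star|^2\right].$$

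Chaining these inequalities and using $\alpha_T\le2/(T+2)$ proves the first bound in (5). The second follows from Definition 3 and $|x_0-x^\star|^2\le\lambda R^2/2$. Finally, each iteration calls $\mathsf{ApproxProx}$ once directly and, by Proposition 1, four times in expectation inside Algorithm 2. ∎

**Complexity bound for strongly convex functions.** The first bound in (5) holds for any starting point $x_0=v_0\in\mathcal X$. If $F$ is $\gamma$-strongly convex with $\gamma\le\lambda$, then $|x_0-x^\star|^2\le\frac\lambda\gamma(F(x_0)-F(x^\star))$. Thus $\lceil4\sqrt{\lambda/\gamma}\rceil$ iterations halve the expected error. For $\epsilon<\lambda R^2$, one warm start followed by $\lceil\log_2(\lambda R^2/\epsilon)\rceil$ such runs reaches expected error $\epsilon$. This is the restart scheme of [5].

### 4.3 Comparisons of Analyses

**Comparison with Carmon et al. [5].** Both proofs show that the same potential decreases, and both draw on the step length and the Bregman divergence. The original proof first constructs an exact momentum iterate. It obtains a strengthened potential decrease for that iterate by splitting $v_t-x^\star$ into three vectors and bounding an inner product from both sides. It then compares $F(x_{t+1})$ with $F(p)$, using an auxiliary distance estimate and two squared triangle inequalities. Last, it compares the two momentum iterates and matches the resulting coefficients with the strengthened decrease.

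Our proof needs no exact momentum iterate and no second potential. It keeps the regularized value $F_s(y)$, which is the quantity that the criterion controls, so a comparison of $F(y)$ with $F(p)$ is also unnecessary. The entire error analysis is (8).

**Comparison with Lan and Li [11].** Up to adjustable coefficients on the squared distances to $z$ and an additive error, their condition (2.4) reads

$$\mathbb E\big[F_s(y)+|\tilde y-z|^2\big]\le F(z)+|s-z|^2\qquad\text{for all }z\in\mathcal X.$$

The RECAPP criteria do not imply this without the additive error. At $s=z=x^\star$ it forces $y=x^\star$, whereas (3) allows an error of $V(x_{\rm prev})/8$, which can be positive. Replacing $F(z)$ by the chord, and dropping the step length from the left side, gives (6). That inequality follows from the relaxed criteria and still telescopes.

## 5 Discussion

The proof shows where each feature of RECAPP is used. Unbiasedness removes one cross term, in the expansion of $\mathbb E|\tilde y-z|^2$. The points $y$ and $\tilde y$ need not be independent. The constant $1/8$ leads to the restriction $\alpha\le2/3$. This excludes a first step with $\alpha=1$, so the initial function error remains in (5) and is controlled by the warm start.

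Additive errors need no new argument. If the right sides of (3) and (4) both grow by $\eta$, the same computation adds $8\eta/3$ to (8), and hence to (6).

Our contribution is a simpler proof of a known bound. We do not revisit the implementations of $\mathsf{ApproxProx}$ and $\mathsf{WarmStart}$ for finite-sum and max-structured problems, which combine with Theorem 1 exactly as in [5]. We also do not address the question raised there of whether a deterministic outer loop can attain the same bound.

## References

[1] K. Ahn and S. Sra. Understanding Nesterov's acceleration via proximal point method. *Symposium on Simplicity in Algorithms*, 2022.

[2] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Stochastic bias-reduced gradient methods. *NeurIPS*, 2021. arXiv:2106.09481.

[3] M. Barré, A. Taylor and F. Bach. Principled analyses and design of first-order methods with inexact proximal operators. arXiv:2006.06041, 2020.

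[4] J. Blanchet and P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[5] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. RECAPP: Crafting a more efficient Catalyst for convex optimization. *ICML*, 2022. arXiv:2206.08627. Statement numbers refer to the arXiv version.

[6] A. Chambolle and C. Dossal. On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". *Journal of Optimization Theory and Applications*, 166(3), 2015.

[7] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3), 1993.

[8] N. Doikov and Y. Nesterov. Contracting proximal methods for smooth convex optimization. arXiv:1912.07972, 2019.

[9] R. Frostig, R. Ge, S. Kakade and A. Sidford. Un-regularizing: approximate proximal point and faster stochastic algorithms for empirical risk minimization. *ICML*, 2015.

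[10] O. Güler. New proximal point algorithms for convex minimization. *SIAM Journal on Optimization*, 2(4), 1992.

[11] G. Lan and Y. Li. A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814, 2023.

[12] H. Lin, J. Mairal and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

[13] H. Lin, J. Mairal and Z. Harchaoui. Catalyst acceleration for first-order convex optimization: from theory to practice. *Journal of Machine Learning Research*, 18, 2018.

[14] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4), 2011.

[15] R. Monteiro and B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23(2), 2013.

[16] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

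[17] R. T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14(5), 1976.

[18] P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.

## Appendix A: Proofs for Section 4

**Proof of Proposition 1.** Let $\delta=(|s-p|^2+V(x_{\rm prev}))/8$, and write $\|Y\|_{L^2}=(\mathbb E|Y|^2)^{1/2}$. For the analysis, continue the sequence $y_0,y_1,\dots$ forever, independently of $J$.

As in [5], this sequence converges linearly. Indeed, (2) says that

$$|y_j-p|^2+V(y_j)\le F_s(y_j)-F_s(p).$$

By (3), the expectation of the right side is at most $\delta$ for $j=0$ and shrinks by a factor of at least $8$ with each call. Hence

$$\|y_j-p\|_{L^2}\le8^{-j/2}\sqrt\delta,\qquad \|y_{j+1}-y_j\|_{L^2}\le\tfrac32\,8^{-j/2}\sqrt\delta .$$

The output of Algorithm 2 is

$$\tilde y=y_{j_0}+\sum_{j\ge j_0}w_j\,(y_{j+1}-y_j),\qquad w_j:=\frac{\mathbf 1\{J=j+1\}}{\pi_{j+1}} .$$

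Each $w_j$ is independent of the sequence $(y_i)$, with $\mathbb Ew_j=1$ and $\mathbb Ew_j^2=2^{\,j+2-j_0}\le2^j$. Since $j_0\ge2$, Minkowski's inequality gives

$$\|\tilde y-p\|_{L^2}\le\|y_{j_0}-p\|_{L^2}+\sum_{j\ge j_0}2^{j/2}\|y_{j+1}-y_j\|_{L^2}\le\Big(\frac18+\frac32\sum_{j\ge2}2^{-j}\Big)\sqrt\delta=\frac78\sqrt\delta .$$

This proves the second-moment bound in (4). It also shows that the series converges absolutely in $L^2$, so we may take expectations term by term. The resulting sum telescopes to $\mathbb E\tilde y=\lim_j\mathbb Ey_j=p$. The algorithm makes $J+1$ calls, and $\mathbb E[J+1]=j_0+2$. ∎
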